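# EXACT CONSTRAINT QUALIFICATIONS FOR SECOND-ORDER CONVERGENCE OF GENERALIZED AUGMENTED LAGRANGIAN METHODS WITH EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study augmented Lagrangian methods with augmenting function $\|u\|^\alpha$, for an arbitrary norm and any $\alpha>0$. The problem has $C^2$ data and only equality constraints, the multiplier estimates are bounded, and the penalty parameters tend to infinity. We determine exactly when feasible limits of approximate second-order stationary points are second-order KKT points for every objective. For $\alpha\le1$ the condition is the local error bound. For $\alpha>1$ it is the error bound together with a curvature condition, which is redundant for all constraint systems if and only if the norm is 2-smooth. For the smoothed $l_1$ and $l_\infty$ methods of Huang and Yang, we find the exact range of parameters in which the error bound suffices for all constraint systems.

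**Key words:** *equality constrained optimization, generalized augmented Lagrangian, error bound, constraint qualification, second-order optimality condition*

**Mathematics Subject Classification:** *90C30, 90C46, 65K05*

## 1 Introduction

Augmenting functions in common use fall into three groups: (i) the squared Euclidean norm; (ii) convex functions that need not be smooth; and (iii) nonconvex functions of "lower order". The family $\|u\|^\alpha$, with $\alpha>0$ and an arbitrary norm, meets all three groups.

The quadratic method goes back to Hestenes [11] and Powell [16]. The duality theory for convex augmenting functions is developed by Rockafellar and Wets [18], and Huang and Yang [12] extended it to nonconvex ones. Lower order penalties have also been used to derive optimality conditions at local minimizers [15].

On a nonconvex problem the subproblems can only be expected to yield stationary points, so one must ask what their limits satisfy. Huang and Yang [13, Theorems 3.1 and 4.1] treated powers of the $l_1$ and $l_\infty$ norms and a smoothing of each. They proved that feasible limit points satisfy the first-order and second-order necessary conditions, provided that the constraint gradients are linearly independent there.

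For the quadratic method, this assumption has since been weakened considerably. Constant rank and cone continuity conditions were used in [5, 3]. The closest work to ours is that of Andreani, Haeser, Prado, Schuverdt and Secchin [1]. They identified the weakest second-order constraint qualification for a safeguarded quadratic method, and showed that a strengthened error bound is sufficient. A further sufficient condition is given in [4]. At first order, the error bound characterizes boundedness of the computed multipliers [2]; see also [14]. These results allow inequality constraints, but they concern the quadratic augmenting function.

We show that the picture is different for the methods of [13]. For every $\alpha>1$, strict local minimizers of the $l_1$ or $l_\infty$ subproblems can converge to a point that satisfies the error bound and violates the second-order condition. Our main result, Theorem 3.2, gives the necessary and sufficient constraint qualification for every norm and every $\alpha>0$.

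- For $\alpha\le1$, it is the error bound.
- For $\alpha>1$, it is the error bound together with a curvature condition that does not depend on $\alpha$. For polyhedral norms this is an explicit condition on the constraint gradients.

It follows that the error bound suffices for all constraint systems exactly when $\alpha\le1$ or the norm is 2-smooth. For nonsmooth norms, therefore, the lower order methods converge under a strictly weaker assumption than the methods with $\alpha>1$.

We also obtain sharp thresholds for both smoothings in [13]. For the $l_1$ smoothing, with penalty parameters $r_k$ and smoothing parameters $\epsilon_k$, the error bound suffices for all constraint systems if and only if $r_k^2\epsilon_k^{\alpha-1}\to+\infty$.

As in [13], we consider $C^2$ equality constraints, bounded multiplier estimates and $r_k\to+\infty$. As in [1, 3], the subproblems are solved to a tolerance that tends to zero, and the necessity of our constraint qualifications refers to such inexact solutions. We claim no novelty for the sufficiency of the error bound in the Euclidean quadratic case, for which see [1].

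## 2 Generalized Augmented Lagrangian and Constraint Qualifications

Consider the program
$$\text{(CP)}\qquad \min f(x)\quad\text{s.t.}\quad g(x)=0,$$
where $f:R^n\to R$ and $g=(g_1,\dots,g_m):R^n\to R^m$ are $C^2$. Let $X_0$ be the feasible set and $J(x)$ the Jacobian of $g$. We fix $x^*\in X_0$ and put $T=\ker J(x^*)$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for a given norm on $R^m$. The letters $c,C$ denote positive constants, and $a\asymp b$ means $cb\le a\le Cb$. For $\alpha>0$, the augmenting function $\|u\|^\alpha$ gives the generalized augmented Lagrangian
$$L^\alpha(x,y,r)=f(x)+\langle y,g(x)\rangle+r\|g(x)\|^\alpha .$$

**Definition 2.1.** The point $x^*$ is a *KKT point* if $\nabla f(x^*)+J(x^*)^T\lambda=0$ for some $\lambda$. It is a *second-order KKT point* if $\lambda$ can be chosen so that also
$$\nabla^2f(x^*)[d,d]+\langle\lambda,\nabla^2g(x^*)[d,d]\rangle\ge0,\quad\forall d\in T. \tag{1}$$

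**Definition 2.2.** The *error bound* (EB) holds at $x^*$ if $\operatorname{dist}(x,X_0)\le C\|g(x)\|$ for all $x$ near $x^*$.

To state the second condition, let
$$D(w,a)=\|w+a\|^2+\|w-a\|^2-2\|w\|^2 .$$
This function is nonnegative, and it is convex and even in $a$. With $n_\pm=\|w\pm a\|-\|w\|$ we have
$$D(w,a)=2\|w\|(n_++n_-)+n_+^2+n_-^2,\qquad n_++n_-\ge0. \tag{2}$$
The norm is *2-smooth* if $D(w,a)\le C|a|^2$ for all $w,a$. For $m\ge2$, the $l_p$ norm is 2-smooth exactly when $2\le p<\infty$; see [6].

**Definition 2.3.** For $x\notin X_0$ and $d\in T$, let
$$\kappa(x,d)=\limsup_{t\downarrow0}\ \inf_{e\in R^n}\left\{|e-d|^2+\frac{D(g(x),tJ(x)e)}{t^2\|g(x)\|}\right\}.$$
The *curvature condition* (CC) holds at $x^*$ if $\kappa(x_k,d)\to0$ for every $d\in T$ and every sequence of infeasible points $x_k\to x^*$.

Taking $e=0$ shows that only vectors with $|e-d|\le|d|$ matter in the infimum.

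It is convenient to change coordinates. Let $P$ be the orthogonal projector onto $T^\perp$ and $A$ the Moore–Penrose inverse of $J(x^*)$, so that $AJ(x^*)=P$. The map
$$x\mapsto(I-P)(x-x^*)+Ag(x)$$
is a local $C^2$ diffeomorphism whose derivative at $x^*$ is $I$. Using it as a change of variables affects neither $T$ nor Definitions 2.1–2.3. For (CC), the reason is that $J(x)$ is multiplied on the right by a matrix tending to $I$. In proofs we may therefore assume that
$$x^*=0,\qquad Ag(x)=Px\quad\text{for $x$ near }0. \tag{N}$$
All our arguments are local, and an objective constructed near $x^*$ is extended to $R^n$ by a cut-off.

The next lemma says that (EB) makes $X_0$ a manifold. Compare the Morse–Bott theorem of Rebjock and Boumal [17], applied to $|g|^2$.

**Lemma 2.1.** Assume (N). Then $X_0\subset T$ near $0$, and (EB) holds if and only if $X_0=T$ near $0$. In that case $\nabla^2g(0)$ vanishes on $T\times T$, and for $x$ near $0$, $u=Px$ and $d\in T$,
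$$\|g(x)\|\asymp|u|,\qquad J(x)u=g(x)+O(|u|^2),\qquad J(x)d=O(|u|). \tag{3}$$
Moreover, $0$ is then a second-order KKT point if and only if $\nabla f(0)\perp T$ and $\nabla^2f(0)$ is positive semidefinite on $T$, and (1) does not depend on the multiplier.

**Proof.** The inclusion follows from (N). Suppose that (EB) holds. Let $x\in T$ be near $0$ and let $z$ be a nearest point to $x$ in $X_0$. Since $x-z\in T=\ker J(0)$,
$$|x-z|\le C\|g(x)-g(z)\|\le o(1)|x-z|\quad\text{as }x\to0 .$$
Hence $x=z$. Conversely, if $X_0=T$ near $0$, then $\operatorname{dist}(x,X_0)=|Px|=|Ag(x)|$, which gives (EB). The remaining assertions follow from $g(x-u)=0$, $J(x-u)d=0$ and the local Lipschitz continuity of $J$. □

The following proposition explains what (CC) means for particular norms.

**Proposition 2.1.**

(i) If $J$ has constant rank near $x^*$, then (EB) and (CC) hold for every norm.

(ii) If the norm is 2-smooth, then (EB) implies (CC).

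(iii) If the norm is not 2-smooth, then for some $w\ne0$ the map $g(u,z)=u(w+z)$, $(u,z)\in R\times R^m$, satisfies (EB) but not (CC) at the origin.

(iv) Let the norm be polyhedral. Then (CC) holds if and only if, for every $d\in T$ and all infeasible $x_k\to x^*$, there exist $e_k\to d$ such that $\langle s,J(x_k)e_k\rangle$ has the same value for all $s\in\partial\|\cdot\|(g(x_k))$, and this value is $o(\|g(x_k)\|^{1/2})$.

**Proof.** (i) Under (N) we have $AJ(x)=P$, so $\ker J(x)\subset T$. Constant rank gives $\ker J(x)=T$. Thus $g$ vanishes on $T$ near $0$, and $\kappa(x,d)=0$.

(ii) Assume (N) and take $e=d$. By (3), $\kappa(x,d)\le C|J(x)d|^2/\|g(x)\|=O(\|g(x)\|)$.

(iii) Each of these maps satisfies (EB), with $T=\{0\}\times R^m$. Suppose that all of them satisfy (CC). Fix $w\neq0$, let $b_1,\dots,b_m$ be the coordinate vectors, and put $\varrho=1/(2\sqrt m)$. There is a fixed $u\ne0$ such that $\kappa((u,z),(0,b_i))<\varrho^2$ for all $i$ and all small $z$.

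Put $w'=w+z$. For every small $t>0$ there are then $|a_i|<\varrho$ and $|b_i'-b_i|<\varrho$ with
$$D\big(w',t(a_iw'/u+b_i')\big)\le\varrho^2t^2\|w'\|/|u| .$$
Since $D(w',sw')=2s^2\|w'\|^2$, convexity gives $D(w',tb_i'/2)\le Ct^2$, with $C$ independent of $z$ and $t$. The convex hull of the vectors $\pm b_i'$ contains the ball of radius $\varrho$ about $0$. Therefore
$$\limsup_{b\to0}D(w',b)/|b|^2\le C$$
uniformly for $w'$ near $w$. By compactness and homogeneity, one constant $C$ works for all $w'\in R^m$.

A continuous function on $R$ whose upper symmetric second derivative is everywhere nonpositive is concave (Schwarz's theorem; see [19, Chapter I]). Hence $\|\cdot\|^2-\frac C2|\cdot|^2$ is concave on every line, and the norm is 2-smooth.

(iv) For $w\ne0$ and small $a$, we have $n_\pm=\max\{\pm\langle s,a\rangle:s\in\partial\|\cdot\|(w)\}$. Substitute $a=tJ(x)e$ in (2). In the quotient defining $\kappa$, the first term of (2) contributes $2/t$ times the oscillation of $\langle s,J(x)e\rangle$ over the subdifferential. The other terms do not depend on $t$. Letting $t\downarrow0$, with $e$ in a compact ball, gives
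$$\kappa(x,d)=\min\left\{|e-d|^2+\frac{2\langle s,J(x)e\rangle^2}{\|g(x)\|}\ :\ \langle s,J(x)e\rangle\text{ is independent of }s\in\partial\|\cdot\|(g(x))\right\}.$$
The assertion follows. □

For the $l_1$ norm, the requirement on $e_k$ in (iv) reads
$$\nabla g_j(x_k)^Te_k=0\ \text{ whenever }g_j(x_k)=0,\qquad\sum_{j=1}^m\operatorname{sgn}(g_j(x_k))\nabla g_j(x_k)^Te_k=o(\|g(x_k)\|^{1/2}).$$
For the $l_\infty$ norm, the numbers $\operatorname{sgn}(g_j(x_k))\nabla g_j(x_k)^Te_k$ must coincide over the indices at which $|g_j(x_k)|$ is maximal, and their common value must be $o(\|g(x_k)\|^{1/2})$.

## 3 Convergence Analysis

We first study stationary points of the subproblems, and then characterize the constraint systems for which their limits are second-order KKT points.

### 3.1 Stationary Points of Generalized Lagrangian Problems

We use a notion of stationarity that requires neither smoothness nor a constraint qualification. It is the second-order subjet inequality of [9].

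**Definition 3.1.** Let $\eta\ge0$. A point $x\in Y\subset R^n$ is *$\eta$-stationary for $\varphi$ on $Y$* if there is $v$ with $|v|\le\eta$ such that
$$\varphi(x+h)\ge\varphi(x)+\langle v,h\rangle-\tfrac\eta2|h|^2-o(|h|^2)\quad\text{as }h\to0,\ x+h\in Y. \tag{4}$$
We omit $Y$ when $Y=R^n$.

Local minimizers are $0$-stationary. For $\varphi\in C^2$ and $Y=R^n$, the definition says that $|\nabla\varphi(x)|\le\eta$ and $\nabla^2\varphi(x)\succeq-\eta I$. A local $C^2$ change of variables only multiplies $\eta$ by a constant, so we may still assume (N).

To cover Section 4 at the same time, consider
$$\varphi_k(x)=f(x)+\langle y_k,g(x)\rangle+\Phi_k(g(x)),\qquad\Phi_k:R^m\to R .$$
We call $\{x_k\}$ a *stationary sequence at $x^*$* if $x_k\to x^*$ and $x_k$ is $\eta_k$-stationary for $\varphi_k$, where $\{y_k\}$ is bounded and $\eta_k\to0$. The index $k$ may range over any infinite set. We abbreviate
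$$w_k=g(x_k),\qquad J_k=J(x_k),\qquad\Delta_k(a)=\Phi_k(w_k+a)+\Phi_k(w_k-a)-2\Phi_k(w_k).$$

**Lemma 3.1.** Assume (N) and (EB), and let $\{x_k\}$ be a stationary sequence at $0$.

(i) If $w_k=0$ for infinitely many $k$, then $0$ is a second-order KKT point.

(ii) Suppose that $\Phi_k$ is $\Lambda$-Lipschitz on some neighbourhood of $w_k$, with $\Lambda$ independent of $k$. Then $0$ is a KKT point. It is a second-order KKT point if, in addition, for each $d\in T$,
$$\lim_{k\to+\infty}\ \limsup_{t\downarrow0}\ \inf_e\big\{|e-d|^2+t^{-2}\max\{\Delta_k(tJ_ke),0\}\big\}=0. \tag{5}$$

**Proof.** (i) If $w_k=0$, then $\varphi_k-f$ is constant on $T$ near $x_k$. So (4) gives $|\nabla f(x_k)^Td|\le\eta_k|d|$ and $\nabla^2f(x_k)[d,d]\ge-\eta_k|d|^2$ for $d\in T$. Pass to the limit and use Lemma 2.1.

(ii) Let $d\in T$. Taking $h=td$ in (4) gives
$$-\eta_k|d|\le\nabla f(x_k)^Td+(|y_k|+\Lambda)|J_kd| .$$
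Since $J_kd\to0$, we obtain $\nabla f(0)\perp T$.

Now assume (5). There are $\gamma_k\to0$ such that, for each $k$ and all small $t$, some $e=e(k,t)$ satisfies $|e-d|^2\le\gamma_k$ and $\Delta_k(tJ_ke)\le\gamma_kt^2$. We have
$$g(x_k\pm te)=w_k\pm tJ_ke+\tfrac{t^2}2\nabla^2g(x_k)[e,e]+o(t^2).$$
Add the inequalities (4) for $h=te$ and $h=-te$, and divide by $t^2$. As $t\downarrow0$, this gives
$$-\eta_k|e|^2\le\nabla^2f(x_k)[e,e]+(|y_k|+\Lambda)\,|\nabla^2g(x_k)[e,e]|+\gamma_k+o(1).$$
Let $t\downarrow0$ along a sequence for which $e(k,t)$ converges, and then let $k\to+\infty$. Since $\nabla^2g(0)[d,d]=0$, we get $\nabla^2f(0)[d,d]\ge0$. □

**Lemma 3.2.** Let $\alpha>1$. For $w\ne0$ and $\|a\|\le\|w\|/2$,
$$\|w+a\|^\alpha+\|w-a\|^\alpha-2\|w\|^\alpha\asymp\|w\|^{\alpha-2}D(w,a),$$
with constants that depend only on $\alpha$.

**Proof.** By Taylor's formula, the left side equals
$$\alpha\|w\|^{\alpha-1}(n_++n_-)+\tfrac{\alpha(\alpha-1)}2\big(\zeta_+^{\alpha-2}n_+^2+\zeta_-^{\alpha-2}n_-^2\big)$$
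for some $\zeta_\pm\in[\|w\|/2,3\|w\|/2]$. Compare with (2). □

The next two lemmas are used to construct stationary sequences. The first is the usual penalty argument followed by a diagonal choice.

**Lemma 3.3.** Let the functions $\Phi_k$ be continuous, with $\Phi_k\ge\Phi_k(0)$ and $\inf_{|w|\ge c}(\Phi_k(w)-\Phi_k(0))\to+\infty$ for each $c>0$. Suppose that $f$ has the following property:

(S) there are $z_i\in X_0$ with $z_i\to x^*$, and $\eta_i\to0$, such that $z_i$ is $\eta_i$-stationary for $f$ on $X_0$.

Then there is a stationary sequence at $x^*$ with $y_k=0$ and $\Phi_k(w_k)-\Phi_k(0)\to0$.

**Proof.** We may assume that $\eta_i>0$. Let $v_i$ be the vector in (4), and put
$$f_i(x)=f(x)-\langle v_i,x-z_i\rangle+\eta_i|x-z_i|^2 .$$
There is a closed ball $U_i$ about $z_i$, of radius at most $1/i$, such that $z_i$ is the only minimizer of $f_i$ on $X_0\cap U_i$. Let $x_{ik}$ minimize $f_i+\Phi_k\circ g$ on $U_i$. Then
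$$0\le\Phi_k(g(x_{ik}))-\Phi_k(0)\le f_i(z_i)-f_i(x_{ik}).$$
It follows that $x_{ik}\to z_i$ as $k\to+\infty$. For large $k$, the point $x_{ik}$ is thus interior to $U_i$, and so is $3\eta_i$-stationary for $f+\Phi_k\circ g$. Take $x_k=x_{i(k)k}$ with $i(k)\to+\infty$ sufficiently slowly. □

The second lemma turns a large second difference into a local minimizer. Balancing two opposite points by a linear term is in the spirit of Caffarelli's centred sections [8].

**Lemma 3.4.** Let $\psi:R^n\to R$ be strongly convex, let $S(h)=\psi(h)+\psi(-h)-2\psi(0)$, and let $b,\delta>0$. For all sufficiently small $\sigma>0$ the following holds. If $|v|=1$ and $S(h)>2b\sigma^2$ whenever $\langle v,h\rangle=\sigma$, then for some $\xi$ the function
$$\chi(h)=\psi(h)-b\langle v,h\rangle^2-\langle\xi,h\rangle$$
has a local minimizer $\bar h$ with $|\bar h|<\delta$.

**Proof.** Let $\gamma$ be a modulus of strong convexity, and let $h_0$ minimize $S$ on the hyperplane $\langle v,h\rangle=\sigma$. Since $\gamma|h_0|^2\le S(h_0)\le S(\sigma v)$, we have $h_0\to0$ as $\sigma\to0$, uniformly in $v$. By optimality, there are $\xi_\pm\in\partial\psi(\pm h_0)$ such that $\xi_+-\xi_-$ is a multiple of $v$. Put $\xi=\xi_++\beta v$, where
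$$\beta\sigma=\tfrac12\big(\psi(h_0)-\psi(-h_0)\big)-\langle\xi_+,h_0\rangle .$$
Then $\beta\sigma\to0$ uniformly in $v$. The points $\pm h_0$ minimize $\chi$ on the hyperplanes $\langle v,h\rangle=\pm\sigma$, and
$$\chi(h_0)=\chi(-h_0)=\chi(0)+\tfrac12S(h_0)-b\sigma^2>\chi(0).$$
The function $\chi$ is coercive on the slab $|\langle v,h\rangle|\le\sigma$, so it attains its minimum over the slab at an interior point $\bar h$. Finally, strong convexity gives
$$0>\chi(\bar h)-\chi(h_0)\ge\tfrac\gamma2|\bar h-h_0|^2-2|\beta|\sigma .$$
Hence $\bar h\to0$ as $\sigma\to0$, uniformly in $v$. □

We now bound the infeasibility of stationary points. For $\alpha\le1$ this is a familiar exact penalty effect; compare [7, 10].

**Proposition 3.1.** Let (EB) hold at $x^*$. There are a neighbourhood $U$ of $x^*$ and a constant $C$, both independent of $y$ and $r$, such that every infeasible $1$-stationary point $x\in U$ of $L^\alpha(\cdot,y,r)$ satisfies
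$$r\|g(x)\|^{\alpha-1}\le C(1+|y|). \tag{6}$$

**Proof.** Pass to the coordinates (N), in which $x$ is $C$-stationary. Put $u=Px$ and $w=g(x)$. By (3), we have $\|J(x)u-w\|\le\|w\|/4$ for $x$ near $0$. So $\|g(x-tu)\|\le(1-t/2)\|w\|$ for small $t>0$. Take $h=-tu$ in (4), divide by $t$ and let $t\downarrow0$. This gives
$$\tfrac\alpha2r\|w\|^\alpha\le C(1+|y|)|u| .$$
Since $|u|\le C\|w\|$, we obtain (6). □

The next proposition yields the necessity of (EB). It asks for (1) with only one multiplier, which makes the proof delicate: when (EB) fails, a large multiplier may hide negative curvature of $f$.

**Proposition 3.2.** If $x^*$ is a second-order KKT point for every $C^2$ objective with property (S), then (EB) holds at $x^*$.

**Proof.** Assume (N). Since $X_0\subset T$ near $0$, we work inside $T$ and extend objectives by composition with $I-P$. Let $\mathcal B$ be the space of forms $\langle\mu,\nabla^2g(0)\rangle$, $\mu\in R^m$, restricted to $T$. By hypothesis, every $f$ on $T$ with property (S) satisfies
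$$\nabla f(0)=0,\qquad\nabla^2f(0)+B\succeq0\ \text{ for some }B\in\mathcal B. \tag{7}$$
Let $K$ be the tangent cone to $X_0$ at $0$. On $T$ we have $g(x)=\frac12\nabla^2g(0)[x,x]+o(|x|^2)$, so
$$B[d,d]=0,\quad\forall B\in\mathcal B,\ d\in K. \tag{8}$$

Suppose that (EB) fails. By Lemma 2.1, $0$ is in the closure of $T\setminus X_0$. Let $V$ be the set of all limits of vectors
$$\nu_i=(z_i'-z_i)/|z_i'-z_i|,$$
where $z_i'\in T\setminus X_0$, $z_i'\to0$, and $z_i$ is a nearest point to $z_i'$ in $X_0$. Then $V\ne\emptyset$. Put $F=T\cap V^\perp$.

*Step 1: $F\subset K$.* Let $d\in F$ and consider the Lipschitz function $\delta(t)=\operatorname{dist}(td,X_0)$. At a point $t>0$ of differentiability, either $\delta(t)=\delta'(t)=0$, or $\delta'(t)=\langle td-z,d\rangle/|td-z|$ for a nearest point $z$. By the definition of $F$, we have $\delta'(t)\to0$ as $t\downarrow0$. Thus $\delta(t)=o(t)$ and $d\in K$.

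*Step 2: for $v\in V$ and $e\in T$, the function $f(x)=\langle v,x\rangle\langle e,x\rangle$ has property (S).* Let $\nu_i\to v$ as above, and put $\ell_i=|z_i'-z_i|$. If $z_i+h\in X_0$, then $\langle\nu_i,h\rangle\le|h|^2/(2\ell_i)$, and so
$$-|\langle\nu_i,h\rangle|\ge\langle\nu_i,h\rangle-|h|^2/\ell_i .$$
If also $|e||h|\le\ell_i^2$, it follows that
$$\langle v,h\rangle\langle e,h\rangle\ge\ell_i^2\langle\nu_i,h\rangle-\big(\ell_i+|e||v-\nu_i|\big)|h|^2 .$$
The left side equals $f(z_i+h)-f(z_i)-\nabla f(z_i)^Th$, and $\nabla f(z_i)\to0$. This proves (S).

By (7), for each such $v$ and $e$ there is $B\in\mathcal B$ with
$$M=ve^T+ev^T+B\succeq0 .$$
Taking $e=-v$ and using (8) shows that $v\perp K$. Hence $K=F$. If $F=\{0\}$, then $0$ is isolated in $X_0$, so $f(x)=\langle v,x\rangle$ has property (S), contrary to (7).

We may therefore fix a unit vector $d\in F$. With $e=-d$ we have $M[d,d]=0$, so $Md=0$, that is, $Bd=v$. Choose a basis $v_1,\dots,v_l\in V$ of $\operatorname{span}V$. We have found $C^2$ functions $\psi_j=\langle\mu_j,g\rangle$ on $T$ that vanish on $X_0$ and satisfy
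$$\nabla\psi_j(0)=0,\qquad\nabla^2\psi_j(0)d=v_j,\qquad j=1,\dots,l .$$

*Step 3: a contradiction.* Choose new points $z_i\in X_0\setminus\{0\}$ with $z_i\to0$ and $z_i/|z_i|\to d$. Then $\nabla\psi_j(z_i)/|z_i|\to v_j$. So the orthogonal projectors $\Pi_i$ onto
$$\{h\in T:\nabla\psi_j(z_i)^Th=0,\ j=1,\dots,l\}$$
converge to the projector $\Pi$ onto $F$. Put
$$H_i=\Pi_i\nabla^2\psi_1(z_i)\Pi_i,\qquad m_i=|\nabla\psi_1(z_i)|+|H_i|>0 .$$
Along a subsequence, $(\nabla\psi_1(z_i),H_i)/m_i\to(\xi,H)$, where $|\xi|+|H|=1$ and $H=\Pi H\Pi$.

Fix $i$ and let $h\to0$ with $z_i+h\in X_0$. The equations $\psi_j(z_i+h)=0$ give $h-\Pi_ih=O(|h|^2)$, and then
$$\nabla\psi_1(z_i)^Th+\tfrac12H_i[h,h]=o(|h|^2).$$
Consequently, $f(x)=\langle\xi,x\rangle+\frac12H[x,x]$ satisfies
$$f(z_i+h)-f(z_i)=\big\langle\xi+Hz_i-\nabla\psi_1(z_i)/m_i,\,h\big\rangle+\tfrac12(H-H_i/m_i)[h,h]+o(|h|^2).$$
Both $f$ and $-f$ therefore have property (S). By (7) and (8), $\xi=0$, and both $H$ and $-H$ are positive semidefinite on $F$. Thus $H=0$, contradicting $|\xi|+|H|=1$. □

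### 3.2 Convergence Results

In this subsection $\Phi_k=r_k\|\cdot\|^\alpha$, so that $\varphi_k=L^\alpha(\cdot,y_k,r_k)$.

**Theorem 3.1.** Let $\{y_k\}$ be bounded, $0<r_k\to+\infty$ and $\eta_k\to0$, and let $x_k$ be $\eta_k$-stationary for $L^\alpha(\cdot,y_k,r_k)$. If the values $L^\alpha(x_k,y_k,r_k)$ are bounded above, then all limit points of $\{x_k\}$ are feasible. Suppose that a subsequence converges to a feasible point $x^*$ at which (EB) holds. Along this subsequence the following assertions hold.

(i) If $\alpha\le1$, then $x_k$ is feasible for all large $k$, and $x^*$ is a second-order KKT point.

(ii) If $\alpha>1$, then $\operatorname{dist}(x_k,X_0)=O(r_k^{-1/(\alpha-1)})$ and $x^*$ is a KKT point. If (CC) also holds, then $x^*$ is a second-order KKT point.

In both second-order conclusions, (1) holds for every Lagrange multiplier.

**Proof.** If the values are bounded above, then $r_k\|g(x_k)\|^\alpha$ is bounded along any convergent subsequence. This gives feasibility. For the rest, assume (N) and $x_k\to0$.

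(i) If $w_k\ne0$ and $\|w_k\|\le1$, then (6) gives $r_k\le C(1+|y_k|)$. This is false for large $k$. Apply Lemma 3.1(i).

(ii) The distance estimate follows from (6) and (EB). By Lemma 3.1(i), we may assume that $w_k\ne0$ for all $k$. By (6), $r_k\|w_k\|^{\alpha-1}$ is bounded, so $\Phi_k$ is Lipschitz near $w_k$ with a constant independent of $k$. Lemma 3.2 gives
$$0\le\Delta_k(a)\le CD(w_k,a)/\|w_k\|\quad\text{for }\|a\|\le\|w_k\|/2 .$$
Hence (CC) implies (5). Apply Lemma 3.1(ii).

The last assertion is contained in Lemma 2.1. □

**Definition 3.2.** For given $g$, $\|\cdot\|$ and $\alpha$, the method is *second-order convergent at $x^*$* if the following holds for every $C^2$ objective $f$ and all $0<r_k\to+\infty$: whenever there is a stationary sequence at $x^*$, the point $x^*$ is a second-order KKT point.

**Theorem 3.2.** Let $g$ be $C^2$, let $x^*\in X_0$, and let $\|\cdot\|$ be any norm.

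(i) For $0<\alpha\le1$, the method is second-order convergent at $x^*$ if and only if (EB) holds.

(ii) For $\alpha>1$, the method is second-order convergent at $x^*$ if and only if (EB) and (CC) hold.

The conditions remain necessary if one admits only stationary sequences with $y_k=0$ and bounded values $L^\alpha(x_k,0,r_k)$.

**Proof.** Sufficiency is Theorem 3.1. The necessity of (EB) follows from Lemma 3.3 and Proposition 3.2. It remains to treat the case in which $\alpha>1$, (EB) holds and (CC) fails. Assume (N).

There are $d\in T$, $\varrho>0$ and infeasible points $x_k\to0$ with $\kappa(x_k,d)>2\varrho^2$. In particular $d\neq0$. Put $r_k=\|w_k\|^{1-\alpha}$, so that $r_k\to+\infty$. The convex function $\Phi_k$ is $\Lambda$-Lipschitz near $w_k$, with $\Lambda$ independent of $k$. By Lemma 3.2 and the definition of $\kappa$, there is $c_0>0$ such that, for each $k$, there are arbitrarily small $t>0$ with
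$$\Delta_k(tJ_ke)\ge c_0t^2\quad\text{whenever }|e-d|\le\varrho. \tag{9}$$
Set
$$b=\frac{c_0}{3|d|^2},\qquad\gamma=\frac{b\varrho^2}{2|d|^2},\qquad Q(h)=\gamma|h|^2+M|Ph|^2 .$$
Since $\nabla^2g(0)$ vanishes on $T\times T$, we can choose the number $M>0$ so large that
$$\Lambda|\nabla^2g(x)[h,h]|\le Q(h)\quad\text{for all $h$ and all $x$ near }0. \tag{10}$$

*Step 1: convexification.* Fix a large $k$, and let $x\pm h$ lie in a small ball about $x_k$. By (10), $|g(x+h)+g(x-h)-2g(x)|\le Q(h)/\Lambda$. The convexity and Lipschitz continuity of $\Phi_k$ then give
$$\Phi_k(g(x+h))+\Phi_k(g(x-h))\ge2\Phi_k(g(x))-Q(h).$$
Thus $\Phi_k\circ g+Q/2$ is convex on this ball. A Lipschitz convex function on a ball has a finite convex extension to $R^n$. So there is a finite strongly convex function $\psi$ on $R^n$ with
$$\psi(h)=\Phi_k(g(x_k+h))+Q(h)\quad\text{for small }h .$$
Let $S$ be as in Lemma 3.4. By (10), $|g(x_k\pm h)-w_k\mp J_kh|\le Q(h)/(2\Lambda)$. Therefore, for small $h$,
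$$S(h)\ge\Delta_k(J_kh)-Q(h)+2Q(h)\ge\Delta_k(J_kh). \tag{11}$$

*Step 2: a local minimizer.* Take a small $t$ satisfying (9). The open convex set
$$\Omega=\{e:S(te)<c_0t^2\}$$
contains $0$. By (9) and (11), it does not meet the ball $|e-d|\le\varrho$. So there is a unit vector $v_k$ with
$$\langle v_k,e\rangle<\langle v_k,d\rangle-\varrho,\quad\forall e\in\Omega .$$
Taking $e=0$ gives $\langle v_k,d\rangle>\varrho$. Put $\sigma=t|d|$. If $\langle v_k,h\rangle=\sigma$, then $h/t\notin\Omega$, and so $S(h)\ge c_0t^2=3b\sigma^2$.

Since $t$ can be arbitrarily small, Lemma 3.4 applies. After a translation, it gives a vector $\xi_k$ and a local minimizer $x_k'$ of
$$\Phi_k(g(x))+Q(x)-b\langle v_k,x\rangle^2-\langle\xi_k,x\rangle, \tag{12}$$
with $x_k'$ as close to $x_k$ as we wish. We arrange that $x_k'\to0$, that $\|g(x_k')\|\le2\|w_k\|$, and that $\Phi_k$ is $\Lambda$-Lipschitz near $g(x_k')$.

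*Step 3: the objective.* The first three terms of (12) are Lipschitz near $x_k'$ with a constant independent of $k$. Hence $\{\xi_k\}$ is bounded. Pass to a subsequence with $v_k\to v$ and $\xi_k\to\xi$, and let
$$f(x)=Q(x)-b\langle v,x\rangle^2-\langle\xi,x\rangle .$$
The function $L^\alpha(\cdot,0,r_k)$ differs from (12) by a quadratic polynomial whose coefficients tend to zero. So $\{x_k'\}$ is a stationary sequence at $0$. Its values are bounded, because $\Phi_k(g(x_k'))\le2^\alpha\|w_k\|$. However,
$$\nabla^2f(0)[d,d]=2\big(\gamma|d|^2-b\langle v,d\rangle^2\big)\le-b\varrho^2<0 .$$
By Lemma 2.1, $0$ is not a second-order KKT point. □

Combining Theorem 3.2 with parts (ii) and (iii) of Proposition 2.1 gives the following dichotomy.

**Corollary 3.1.** Fix a norm on $R^m$ and $\alpha>0$. The error bound guarantees second-order convergence for all $n$ and all $C^2$ maps $g:R^n\to R^m$ if and only if $\alpha\le1$ or the norm is 2-smooth.

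**Remark 3.1.** Theorem 3.1 contains [13, Theorem 3.1]. There, $x_k$ is assumed to have a multiplier $\nu_k$ for which the Lagrangian has zero gradient and a Hessian that is positive semidefinite on $\ker J_k$. Under linear independence at $x^*$, the sequence $\{\nu_k\}$ is bounded along a subsequence converging to $x^*$. Choose new parameters $r_k\to+\infty$ with $r_k|w_k|$ bounded, and put $y_k=\nu_k-2r_kw_k$. Then $x_k$ is $O(1/r_k)$-stationary for the Euclidean method with $\alpha=2$, and Theorem 3.1 applies.

The test used in [13] does not involve the augmenting function, and it is too weak under (EB) alone. For $g(x)=(x_1,x_1x_2)$, every point with $x_1\ne0$ passes it for every $f$. This is why we use stationarity for the subproblem itself.

**Example 3.1.** In this example subscripts denote coordinates. On $R^2$, let
$$g^a(x)=(x_1,\ x_1x_2),\qquad g^b(x)=\big(x_1(1+x_2),\ x_1(1-x_2)\big).$$
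Both maps have the feasible set $\{x_1=0\}$ and satisfy (EB) at the origin. Their Jacobians have rank one there and rank two when $x_1\ne0$. So linear independence and constant rank both fail. Nevertheless, Theorem 3.1 applies to both maps, with any norm, when $\alpha\le1$.

Now let $\alpha>1$. Taking $e_k=d$ in Proposition 2.1(iv) shows that (CC) holds for $g^a$ with the $l_\infty$ norm and for $g^b$ with the $l_1$ norm. For the other two combinations,
$$\|g^a(x)\|_1=\|g^b(x)\|_\infty=|x_1|(1+|x_2|).$$
Let $f(x)=-x_1-x_2^2$. For $x_1>0$,
$$L^\alpha(x,0,r)\ge(-x_1+rx_1^\alpha)+(\alpha rx_1^\alpha|x_2|-x_2^2),$$
with equality when $x_2=0$. Thus $((\alpha r)^{-1/(\alpha-1)},0)$ is a strict local minimizer. These points tend to the origin, where (1) fails for $d=(0,1)$ and every multiplier.

## 4 Convergence of Smoothed Generalized Augmented Lagrangian Methods

Let $0<r_k\to+\infty$ and $0<\epsilon_k\to0$, and let $p_k\ge2$ be integers. In this section $\Phi_k=r_kN_k^\alpha$, where
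$$\text{(a)}\quad N_k(w)=\sum_{j=1}^m(w_j^2+\epsilon_k^2)^{1/2},\qquad\text{or}\qquad\text{(b)}\quad N_k(w)=\Big[\sum_{j=1}^m(w_j^2+\epsilon_k^2)^{p_k}\Big]^{1/(2p_k)} .$$
These are the smoothings of the $l_1$ and $l_\infty$ norms in [13], where $p_k=k$. The functions $\varphi_k$ are now $C^2$.

**Proposition 4.1.** Drop the index $k$. Let $w\ne0$, $\omega=\max_j|w_j|$ and $G(\omega)=r\omega\max\{\omega,\epsilon\}^{\alpha-2}$. With constants that depend only on $\alpha$ and $m$,
$$|\nabla\Phi(w)|\asymp G(\omega),\qquad\langle\nabla\Phi(w),w\rangle\ge c\,\omega G(\omega),\qquad\nabla^2\Phi(w)[a,a]\le C\frac{G(\omega)}\omega(1+\vartheta)|a|^2, \tag{13}$$
where $\vartheta=\omega/\epsilon$ in case (a) and $\vartheta=p\omega^2/(\omega^2+\epsilon^2)$ in case (b).

**Proof.** Put $b_j=w_j^2+\epsilon^2$ and $b_*=\omega^2+\epsilon^2$. In both cases $N(w)\asymp\sqrt{b_*}$ and $G(\omega)\asymp r\omega b_*^{\alpha/2-1}$.

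In case (a), we have $\partial_j\Phi=\alpha rN^{\alpha-1}w_j/\sqrt{b_j}$ and
$$\nabla^2\Phi[a,a]=\alpha rN^{\alpha-1}\Big[\frac{\alpha-1}N\Big(\sum_j\frac{w_ja_j}{\sqrt{b_j}}\Big)^2+\sum_j\frac{\epsilon^2a_j^2}{b_j^{3/2}}\Big]. \tag{14}$$
The largest of the numbers $|w_j|/\sqrt{b_j}$ is $\omega/\sqrt{b_*}$, and each $w_j\partial_j\Phi$ is nonnegative. This gives the first two estimates. The bracket in (14) is at most $C|a|^2/\epsilon$, and $\sqrt{b_*}/\epsilon\le1+\omega/\epsilon$. This gives the third.

In case (b), put $\pi_j=b_j^p/\sum_ib_i^p$. Then $\partial_j\Phi=\alpha\Phi\pi_jw_j/b_j$ and
$$\nabla^2\Phi[a,a]=\alpha\Phi\Big[(\alpha-2p)\Big(\sum_j\frac{\pi_jw_ja_j}{b_j}\Big)^2+\sum_j\frac{\pi_ja_j^2}{b_j}+2(p-1)\sum_j\frac{\pi_jw_j^2a_j^2}{b_j^2}\Big]. \tag{15}$$
Since $p\ge2$, we have $\pi_j/b_j\le1/b_*$ and $\pi_j/b_j^2\le1/b_*^2$. At an index with $|w_j|=\omega$, we have $\pi_j\ge1/m$. The three estimates follow, after discarding the term with coefficient $-2p$ in (15). □

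The relevant scale of infeasibility is
$$\theta_k=\begin{cases}\epsilon_k^{2-\alpha}/r_k,&\text{if }r_k\epsilon_k^{\alpha-1}\ge1,\\ r_k^{-1/(\alpha-1)},&\text{otherwise.}\end{cases}$$
For $\alpha\le1$, the first case occurs for all large $k$, and $\theta_k/\epsilon_k\to0$. For every $\alpha$ we have $\theta_k\to0$ and $G_k(\theta_k)=1$.

**Proposition 4.2.** (i) If $0<\omega_k\to0$ and $G_k(\omega_k)$ is bounded, then $\omega_k=O(\theta_k)$.

(ii) Let $\mu=\min\{1,\alpha-1\}$ if $\alpha>1$, and $\mu=1$ otherwise. For fixed $s\ge1$ and all large $k$, we have $G_k(s\theta_k)\ge s^\mu$ and $G_k(\theta_k/s)\le s^{-\mu}$.

**Proof.** If $\alpha>1$, then $G_k(s\omega)\ge s^\mu G_k(\omega)$ for all $s\ge1$ and $\omega>0$. If $\alpha\le1$ and $k$ is large, then $G_k(\omega)=\omega/\theta_k$ on $[0,\epsilon_k]$ and $G_k\ge r_k$ on $[\epsilon_k,1]$. Both assertions follow. □

The condition on the parameters is
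$$r_k^2\epsilon_k^{\alpha-1}\to+\infty\ \text{ in case (a)},\qquad\frac{p_k\theta_k^3}{\theta_k^2+\epsilon_k^2}\to0\ \text{ in case (b)}. \tag{16}$$
In case (a) it is equivalent to $\theta_k^2/\epsilon_k\to0$. Indeed, if $r_k\epsilon_k^{\alpha-1}\ge1$, then $\theta_k^2/\epsilon_k\le\epsilon_k$ and $r_k^2\epsilon_k^{\alpha-1}\ge r_k$. Otherwise $\theta_k^2/\epsilon_k=(r_k^2\epsilon_k^{\alpha-1})^{-1/(\alpha-1)}$.

**Theorem 4.1.** Fix $\alpha>0$, one of the cases (a) and (b), and the parameter sequences.

(i) Suppose that (16) holds, $\{y_k\}$ is bounded, $\eta_k\to0$, and
$$|\nabla\varphi_k(x_k)|\le\eta_k,\qquad\nabla^2\varphi_k(x_k)\succeq-\eta_kI .$$
Then every feasible limit point of $\{x_k\}$ at which (EB) holds is a second-order KKT point, and (1) holds for every multiplier. All limit points are feasible if $\{\varphi_k(x_k)\}$ is bounded above.

(ii) If (EB) fails at $x^*\in X_0$, then some $C^2$ objective has a stationary sequence at $x^*$, with $y_k=0$, although $x^*$ is not a second-order KKT point.

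(iii) If (16) fails, then there is a polynomial problem with $n=m=2$ and the following property. Along a subsequence, strict local minimizers of $\varphi_k$, with $y_k=0$, converge to a feasible point that satisfies (EB) and is not a second-order KKT point.

**Proof.** (i) Feasibility follows as in Theorem 3.1, because $N_k(w)\ge\|w\|_\infty$. Assume (N), (EB) and $x_k\to0$. By Lemma 3.1(i), we may suppose that $\omega_k=\|w_k\|_\infty>0$.

Multiply $\nabla\varphi_k(x_k)$ by $u_k=Px_k$. By (3) and (13), for large $k$,
$$c\,\omega_kG_k(\omega_k)\le\langle\nabla\Phi_k(w_k),J_ku_k\rangle\le C|u_k|\le C'\omega_k .$$
Hence $G_k(\omega_k)$ and $\nabla\Phi_k(w_k)$ are bounded, and the Lipschitz hypothesis of Lemma 3.1(ii) holds. By Proposition 4.2(i), $\omega_k=O(\theta_k)$.

For $d\in T$ we have $J_kd=O(\omega_k)$, so (13) gives
$$\lim_{t\downarrow0}t^{-2}\Delta_k(tJ_kd)=\nabla^2\Phi_k(w_k)[J_kd,J_kd]\le C(\omega_k+\omega_k\vartheta_k).$$
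The term $\omega_k\vartheta_k$ is $O(\theta_k^2/\epsilon_k)$ in case (a) and $O(p_k\theta_k^3/(\theta_k^2+\epsilon_k^2))$ in case (b). It tends to zero by (16). Thus (5) holds, with $e=d$, and Lemma 3.1(ii) applies.

(ii) We have $N_k(w)\ge N_k(0)$, $N_k(w)\ge\|w\|_\infty$ and $N_k(0)\le m\epsilon_k$. So the functions $\Phi_k$ satisfy the hypotheses of Lemma 3.3. Apply that lemma and Proposition 3.2.

(iii) Take $g=g^a$ in case (a) and $g=g^b$ in case (b), as in Example 3.1. Let $f(x)=-x_1-\gamma x_2^2$, with $\gamma>0$ to be chosen. The origin satisfies (EB) and is not a second-order KKT point.

Put $h_k(u)=\Phi_k(g(u,0))$. By (13), $h_k'(u)\asymp G_k(u)$ for $u>0$. Proposition 4.2(ii) and the intermediate value theorem give, for large $k$, a number $u_k\asymp\theta_k$ with $h_k'(u_k)=1$.

We claim that $h_k''(u_k)>0$. In case (a), the failure of (16) forces $\alpha>1$, and then $h_k''>0$ everywhere. In case (b), $h_k$ is a positive multiple of $(u^2+\epsilon_k^2)^{\alpha/2}$, so $h_k''(u)$ has the sign of $\epsilon_k^2+(\alpha-1)u^2$. This is positive if $\alpha\ge1$. If $\alpha<1$, it is positive at $u_k$ for large $k$, because $u_k/\epsilon_k\to0$.

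The function $\varphi_k$ is even in $x_2$. Hence $(u_k,0)$ is a critical point at which the Hessian is diagonal, with first entry $h_k''(u_k)>0$. Since $g$ is affine in $x_2$, the second entry is
$$-2\gamma+\nabla^2\Phi_k(g(u_k,0))[a,a],\qquad a=\partial_2g(u_k,0).$$

In case (a), $a=(0,u_k)$, and $h_k'(u_k)=1$ implies $\alpha r_kN_k^{\alpha-1}\ge1$. So (14) gives
$$\nabla^2\Phi_k[a,a]\ge u_k^2/\epsilon_k .$$
In case (b), $a=(u_k,-u_k)$ and $\alpha\Phi_ku_k=u_k^2+\epsilon_k^2$. So (15) gives
$$\nabla^2\Phi_k[a,a]=u_k+\frac{2(p_k-1)u_k^3}{u_k^2+\epsilon_k^2}\ge\frac{p_ku_k^3}{u_k^2+\epsilon_k^2}.$$

Since (16) fails and $u_k\asymp\theta_k$, these lower bounds stay away from zero along a subsequence. For sufficiently small $\gamma$, the points $(u_k,0)$ of this subsequence are strict local minimizers, and they converge to the origin. □

**Remark 4.1.** For $\alpha\le1$, condition (16) is automatic in case (a). The linear independence assumption of [13, Theorem 4.1] can then be replaced by (EB), with no new restriction on the parameters. In case (b), with $\alpha\le1$ and $p_k=k$ as in [13], this replacement is valid for all constraint systems exactly when $k\epsilon_k^{4-3\alpha}=o(r_k^3)$.

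## References

[1] R. Andreani, G. Haeser, R.W. Prado, M.L. Schuverdt and L.D. Secchin, Global convergence of a second-order augmented Lagrangian method under an error bound condition, Optimization Online, 2024, revised 2025.

[2] R. Andreani, G. Haeser, R.W. Prado and L.D. Secchin, Primal-dual global convergence of an augmented Lagrangian method under the error bound condition, Optimization Online, 2025, revised 2026.

[3] R. Andreani, G. Haeser, A. Ramos and P.J.S. Silva, A second-order sequential optimality condition associated to the convergence of optimization algorithms, *IMA Journal of Numerical Analysis* 37 (2017) 1902–1929.

[4] R. Andreani, G. Haeser, M. da Rosa and T.P. Silveira, Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming, arXiv:2612.11373, 2026.

[5] R. Andreani, J.M. Martínez and M.L. Schuverdt, On second-order optimality conditions for nonlinear programming, *Optimization* 56 (2007) 529–542.

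[6] K. Ball, E.A. Carlen and E.H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, *Inventiones Mathematicae* 115 (1994) 463–482.

[7] J.V. Burke, An exact penalization viewpoint of constrained optimization, *SIAM Journal on Control and Optimization* 29 (1991) 968–998.

[8] L.A. Caffarelli, Boundary regularity of maps with convex potentials, *Communications on Pure and Applied Mathematics* 45 (1992) 1141–1151.

[9] M.G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, *Bulletin of the American Mathematical Society* 27 (1992) 1–67.

[10] M.V. Dolgopolik, A unifying theory of exactness of linear penalty functions, arXiv:1802.00404.

[11] M.R. Hestenes, Multiplier and gradient methods, *Journal of Optimization Theory and Applications* 4 (1969) 303–320.

[12] X.X. Huang and X.Q. Yang, A unified augmented Lagrangian approach to duality and exact penalization, *Mathematics of Operations Research* 28 (2003) 533–552.

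[13] X.X. Huang and X.Q. Yang, Generalized augmented Lagrangian methods for equality constrained optimization problems, *Pacific Journal of Optimization* 1 (2005) 81–99.

[14] C. Kanzow and J. Krüger, Convergence of the safeguarded augmented Lagrangian method under the Polyak–Łojasiewicz constraint qualification for constrained composite optimization, arXiv:2606.25567, 2026.

[15] K.W. Meng and X.Q. Yang, First- and second-order necessary conditions via exact penalty functions, *Journal of Optimization Theory and Applications* 165 (2015) 720–752.

[16] M.J.D. Powell, A method for nonlinear constraints in minimization problems, in *Optimization*, R. Fletcher (ed.), Academic Press, New York, 1969, pp. 283–298.

[17] Q. Rebjock and N. Boumal, Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions, arXiv:2303.00096.

[18] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*, Springer-Verlag, Berlin, 1998.

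[19] A. Zygmund, *Trigonometric Series*, Vol. I, 2nd edition, Cambridge University Press, Cambridge, 1959.
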